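# On Well-Posedness and Hausdorff Convergence Rates in Vector Optimization with Cubic Objectives Bounded Below on a Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract** Kettner and Deng proved that a vector optimization problem over a polyhedron is well-posed if its objectives are convex quadratic functions that attain their minima. We show that convexity is unnecessary. If the objectives are polynomials of degree at most three, each bounded below on the polyhedron, then the problem is well-posed, and its $\epsilon$-weakly efficient sets converge in Hausdorff distance at a rate $O(\epsilon^{1/\kappa})$ as $\epsilon\downarrow0$. The solution set may be unbounded, and no regularity at infinity is assumed. For any fixed number (at least two) of objectives, the worst-case order $\kappa$ in this class grows polynomially with the dimension in degree two and exponentially in degree three. In degree four, well-posedness can fail even when every linear scalarization is well-posed.

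**Keywords** Well-posedness · Weakly efficient solution · Hausdorff distance · Error bound · Frank–Wolfe theorem

## 1 Introduction

A vector optimization problem asks for the feasible points at which several objective functions cannot all be improved at once. Computation usually yields only points at which they cannot all be improved by much. The theory of well-posedness asks whether such points are close to true solutions. For continuous objectives on a compact region, they are. On an unbounded region, approximate solutions may escape to infinity while staying away from the solution set.

This paper concerns the global notion of well-posedness studied by Deng [1] and by Kettner and Deng [2]. Its purpose is to determine for which degrees polynomial objectives on a polyhedron have this property without any convexity, and how fast the approximate solution sets then converge.

Known global results rest mainly on one of two kinds of hypotheses. The first is linear or convex structure. Examples are the weak sharp minima theorems for linear and piecewise linear problems (Deng and Yang [3], Zheng and Yang [4]) and the error bounds for strongly convex problems (Tanabe, Fukuda, and Yamashita [5]). The second is regularity at infinity. Under such conditions, Pham, Truong, and Yao [6] and Jiao, Lee, and Pham [7] obtain Hölder-type global weak sharp minima for nonconvex polynomial problems. These conditions are restrictive: those of [7] force every objective that is bounded below to be coercive [7, Theorem 4.1].

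Scalar optimization suggests that low degree might replace both hypotheses. A polynomial bounded below on a polyhedron attains its minimum if it is quadratic (Frank and Wolfe [8]) or cubic (Andronov, Belousov, and Shironin; see Klatte [9] for a proof). Error bounds for nonconvex quadratic functions are given by Luo and Sturm [10].

The results closest to ours are in [2]. Theorem 3.2 there says that a convex vector problem is well-posed if all its linear scalarizations are. Corollary 3.2 applies this to convex quadratic objectives that attain their minima on a polyhedron. Corollary 3.3 derives Hausdorff convergence of the approximate solution sets, assuming in addition that their images converge. These arguments use the fact that every weakly efficient point minimizes a weighted sum of the objectives, which is false without convexity.

Our main result, Theorem 3.2, treats $l$ polynomials of degree at most three, each bounded below on a polyhedron in $\mathbb R^m$. It shows that the vector problem is well-posed, and that the Hausdorff distance between its $\epsilon$-weakly efficient and weakly efficient sets is $O(\epsilon^{1/\kappa})$ as $\epsilon\downarrow0$. To our knowledge, even the qualitative statement for nonconvex quadratic objectives has not appeared in the literature.

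Together with Theorem 3.3 and Example 3.1, this gives the following picture for objectives bounded below on a polyhedron, with $l\ge2$ and $m\ge3$. Here $c(l)$ depends only on $l$.

| Degree of the objectives | Worst-case order $\kappa$ |
|---|---|
| at most 2 | between $m$ and $(2m)^{c(l)}$ |
| at most 3 | between $2^{m-1}$ and $2^{c(l)m}$ |
| at most 4 | convergence can fail |

We also treat certain nonlinear constraints (Corollary 3.2) and perturbations of the data within a polytope (Corollary 3.3). The proofs rest on Proposition 3.1: along a feasible semialgebraic curve, the part of the motion that goes to infinity eventually decreases none of the objectives.

## 2 Preliminaries

We consider the problem
$$(\mathcal P)\qquad \min F(x)\quad\text{subject to } x\in X,$$
where $F=(f_1,\dots,f_l):\mathbb R^m\to\mathbb R^l$. Our basic assumption is the following.

**(A)** $X\subset\mathbb R^m$ is a nonempty polyhedron, and each $f_i$ is a polynomial of degree at most three that is bounded below on $X$.

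Inequalities between vectors, strict or not, are componentwise, and $\mathbf 1=(1,\dots,1)$. The norm is Euclidean, and $\nabla F$ is the $l\times m$ Jacobian. For $\epsilon\ge0$, put
$$\operatorname{WEff}(\epsilon,F,X):=\{x\in X : \text{no } y\in X \text{ satisfies } F(y)+\epsilon\mathbf 1<F(x)\}.$$
We write $\operatorname{WEff}(\epsilon)$ when $F$ and $X$ are clear. These sets increase with $\epsilon$, so the Hausdorff distance of interest is
$$\operatorname{Haus}(\operatorname{WEff}(\epsilon),\operatorname{WEff}(0))=\sup_{x\in \operatorname{WEff}(\epsilon)}\operatorname{dist}(x,\operatorname{WEff}(0)).$$
For $\lambda$ in the unit simplex $\Lambda\subset\mathbb R^l$, let $(\mathcal P(\lambda))$ be the problem of minimizing $\lambda^TF$ over $X$.

**Definition 2.1** [2] Problem $(\mathcal P)$ is *well-posed* if $\operatorname{WEff}(0)\ne\emptyset$ and, for every sequence $\{x_n\}\subset X$,
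$$\operatorname{dist}(F(x_n),F(\operatorname{WEff}(0)))\to0\quad\Longrightarrow\quad \operatorname{dist}(x_n,\operatorname{WEff}(0))\to0 .$$
The case $l=1$ defines well-posedness of a scalar problem.

We say that a semialgebraic set has *degree at most* $D$ if it is a finite Boolean combination of sets $\{P\ge0\}$ with $\deg P\le D$. The number of polynomials is unrestricted. The symbol $c(l)$ denotes a positive integer that depends only on $l$ and may change between occurrences.

**Proposition 2.1** [11, Theorem 1.3.1] *Let a set be defined by a prenex first-order formula over $\mathbb R$ with quantifier blocks of lengths $k_1,\dots,k_\omega$ and polynomials of degree at most $D$, where $D\ge2$. Then the set is semialgebraic of degree at most $D^{(c_0k_1)\cdots(c_0k_\omega)}$, where $c_0$ is an absolute constant.*

In particular, if the number of quantified variables is bounded in terms of $l$, the degree is at most $D^{c(l)}$. We also use the following standard facts; see, e.g., [12].

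**Proposition 2.2**

(a) *A set-valued map with semialgebraic graph and nonempty values has a semialgebraic selection.*

(b) *For large $t$, a semialgebraic curve $x:[t_0,\infty[\,\to\mathbb R^m$ has a convergent, termwise differentiable expansion $x(t)=\sum_\gamma x_\gamma t^\gamma$. The exponents are rational, have a common denominator, and are bounded above.*

(c) *If the graph of $\sigma:\,]0,\epsilon_1[\,\to[0,\infty[$ has degree at most $D$, then either $\sigma$ vanishes near $0$, or $\sigma(\epsilon)=(a+o(1))\epsilon^\rho$, where $a>0$ and $\rho$ is rational with denominator at most $D$.*

To see the bound in (c), note that the graph has empty interior. For small $\epsilon$ it therefore lies in the zero set of a nonzero polynomial of degree at most $D$. Two distinct monomials $\epsilon^i\sigma^j$ and $\epsilon^{i'}\sigma^{j'}$ of that polynomial must have the same order, so $\rho=(i-i')/(j'-j)$.

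In (b), we call $\pi(t):=\sum_{\gamma>0}x_\gamma t^\gamma$ the *polar part* of the curve. It satisfies
$$x'(t)-\pi'(t)=o(1/t)\qquad\text{as } t\to\infty. \tag{1}$$

Finally, $\partial\psi$ denotes the Clarke subdifferential [13]. The next statement follows from the projection formula of Bolte, Daniilidis, Lewis, and Shiota, since a semialgebraic curve eventually stays in one stratum of any finite semialgebraic stratification.

**Proposition 2.3** [14] *Let $\psi:\mathbb R^l\to\mathbb R$ be locally Lipschitz and semialgebraic, and let $p(t)$ be a semialgebraic curve. For all large $t$ and all $\lambda\in\partial\psi(p(t))$, we have $(\psi\circ p)'(t)=\lambda^Tp'(t)$.*

## 3 Main Results

We begin with the property that separates degree three from degree four.

**Proposition 3.1** *Let $f$ be a polynomial of degree at most three that is bounded below on a polyhedron $X$. Let $x(t)$ be a semialgebraic curve in $X$ with polar part $\pi(t)$. Then*
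$$\nabla f(x(t))^T\pi'(t)\ge0\qquad\text{for all large } t.$$

*Proof* After adding a constant, we may assume that $f\ge0$ on $X=\{x:Ax\ge b\}$. Put
$$K:=\{(x,h):Ax\ge hb,\ h\ge0\}.$$
The points with $h>0$ are dense in $K$. Hence the cubic form $\hat f(x,h):=h^3f(x/h)$ is nonnegative on $K$.

Expand $z(t):=(x(t),1)$ as in Proposition 2.2(b). Go through the coefficients in order of decreasing exponent, and keep each one that is not a linear combination of the earlier ones. This produces linearly independent vectors $e_1,\dots,e_n$ and exponents $\gamma_1>\dots>\gamma_n$ such that
$$z(t)=\sum_{k=1}^n s_k(t)e_k,\qquad s_k(t)=t^{\gamma_k}+\text{lower order terms}.$$

Let $\ell\ge0$ be one of the linear inequalities defining $K$. Since $\ell(z(t))\ge0$ for large $t$, the first nonzero number among $\ell(e_1),\dots,\ell(e_n)$, if there is one, is positive. Consequently, there is $\delta\in\,]0,1]$ such that
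$$\sum_k r_ke_k\in K\quad\text{whenever } r\ge0 \text{ and } r_{k+1}\le\delta r_k \text{ for all } k<n. \tag{2}$$

Write
$$\hat f\Big(\sum_k r_ke_k\Big)=\sum_{i\le j\le k}a_{ijk}\,r_ir_jr_k. \tag{3}$$
Let $T$ be the set of triples $i\le j\le k$ with $a_{ijk}\ne0$, ordered componentwise. We claim that every minimal element $(i_0,j_0,k_0)$ of $T$ has a positive coefficient.

For $0<\eta\le1$, take
$$r_k=\begin{cases}\delta^k,&k\le i_0,\\ \delta^k\eta^2,&i_0<k\le j_0,\\ \delta^k\eta^3,&j_0<k\le k_0,\\ 0,&k>k_0.\end{cases}$$
By (2), the sum (3) is nonnegative. The monomial $r_{i_0}r_{j_0}r_{k_0}$ is a positive multiple of $\eta^q$ with $q\le5$. By minimality, any other triple in $T$ has $k>k_0$, $j>j_0$, or $i>i_0$. In each case its monomial is $O(\eta^6)$. Letting $\eta\downarrow0$ proves the claim.

Let $\pi_k$ be the polar part of $s_k$, so that $(\pi(t),0)=\sum_k\pi_k(t)e_k$. Put $g_k(t):=t\pi_k'(t)/s_k(t)$. Then $g_k(t)\to\gamma_k$ if $\gamma_k>0$, and $g_k\equiv0$ otherwise. Differentiating (3) gives
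$$t\,\nabla f(x(t))^T\pi'(t)=\sum_{(i,j,k)\in T}a_{ijk}\,(g_i+g_j+g_k)\,s_is_js_k. \tag{4}$$

The terms with $\gamma_i\le0$ vanish. If there are no others, we are done. Otherwise, among the triples in $T$ with $\gamma_i>0$, consider those for which $\gamma_i+\gamma_j+\gamma_k$ takes its largest value $\Gamma$. Each is minimal in $T$, because a smaller triple would also have a positive first exponent and would have a larger sum. By the claim, (4) equals $(a+o(1))t^\Gamma$ with $a>0$. $\square$

Weighted sums do not describe the solution set of a nonconvex problem. We therefore work with a much larger class of monotone scalarizations. Put
$$D(F):=\begin{cases}2m,&\text{if every } f_i \text{ has degree at most two},\\ 2^m,&\text{otherwise.}\end{cases}$$

The next proof follows the curve selection approach to Łojasiewicz's gradient inequality (see Kurdyka [15]), with Proposition 3.1 taking the place of compactness. Bounding the exponent by quantifier elimination is an idea used by Solernó [16]. We also need Lemma A.1 from Appendix A.

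**Theorem 3.1** *Assume (A). Let $\psi:\mathbb R^l\to\mathbb R$ be locally Lipschitz, semialgebraic, and nondecreasing in each variable. Put $u:=\psi\circ F$ and $u_*:=\inf_Xu$. Then $S:=\operatorname{argmin}_Xu$ is nonempty, and there are $C,\epsilon_0,\theta>0$ such that*
$$\operatorname{dist}(x,S)\le C\,(u(x)-u_*)^\theta\qquad\text{for all } x\in X \text{ with } u(x)\le u_*+\epsilon_0. \tag{5}$$
*If the graph of $\psi$ has degree at most $D$, where $D\ge D(F)$, then one can take $\theta=D^{-c(l)}$.*

*Proof* Since $\psi$ is nondecreasing, $u_*$ is finite and $\partial\psi(p)\subset\mathbb R^l_+$ for all $p$. We may assume that $u_*=0$.

For a nonempty face $G$ of $X$, including $X$ itself, let $\Pi_G$ be the orthogonal projection onto the subspace parallel to $\operatorname{aff}G$. For $\epsilon>0$, define
$$\sigma_G(\epsilon):=\inf\{\|\Pi_G\nabla F(x)^T\lambda\| : x\in G,\ u(x)=\epsilon,\ \lambda\in\partial\psi(F(x))\},$$
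with $\inf\emptyset=\infty$.

First we show that there is no $M>0$ with $\sigma_G(\epsilon)<M\epsilon$ for all small $\epsilon$. Suppose that there is. By Proposition 2.2(a), there are semialgebraic curves $x(t)\in G$ and $\lambda(t)\in\partial\psi(F(x(t)))$ such that, for large $t$,
$$u(x(t))=1/t,\qquad \|\Pi_G\nabla F(x(t))^T\lambda(t)\|<M/t .$$
The curve $x(t)$ satisfies the equations of $\operatorname{aff}G$, so its polar part $\pi(t)$ satisfies the corresponding homogeneous equations. Thus $x'-\pi'$ is parallel to $\operatorname{aff}G$. Proposition 2.3 gives
$$-\frac1{t^2}=\lambda^T\nabla F(x)\,x'=\sum_{i=1}^l\lambda_i\nabla f_i(x)^T\pi'+\big(\Pi_G\nabla F(x)^T\lambda\big)^T(x'-\pi').$$
The sum is nonnegative for large $t$ by Proposition 3.1. The last term is $o(t^{-2})$ by (1). This is a contradiction.

Next we make this quantitative. By Lemma A.1, the set
$$E_G:=\{(F(x),\lambda,\|\Pi_G\nabla F(x)^T\lambda\|^2):x\in G,\ \lambda\in\mathbb R^l\}\subset\mathbb R^{2l+1} \tag{6}$$
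has degree at most $D^{c(l)}$. We have
$$\sigma_G(\epsilon)^2=\inf\{s:(p,\lambda,s)\in E_G,\ \psi(p)=\epsilon,\ \lambda\in\partial\psi(p)\}.$$
Moreover, $\lambda\in\partial\psi(p)$ means that
$$\lambda^Tv\le\limsup_{p'\to p,\ h\downarrow0}\frac{\psi(p'+hv)-\psi(p')}{h}\qquad\text{for all } v\in\mathbb R^l.$$
Hence the graph of the finite part of $\sigma_G$ is defined from $E_G$ and the graph of $\psi$ by a formula whose number of variables depends only on $l$. By Proposition 2.1, it has degree at most $D^{c(l)}$. Let $\theta$ be the reciprocal of this bound.

For small $\epsilon$, either $\sigma_G\equiv\infty$ or Proposition 2.2(c) applies. In the latter case, the first part of the proof excludes both $\sigma_G\equiv0$ and $\rho\ge1$. Therefore $\rho\le1-\theta$. Since $X$ has finitely many faces, there are $a,\epsilon_0>0$ such that
$$\sigma_G(\epsilon)\ge a\,\epsilon^{1-\theta}\qquad\text{for all } G \text{ and all } 0<\epsilon\le\epsilon_0. \tag{7}$$

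Finally, take $x\in X$ with $u(x)\le\epsilon_0$; such points exist because $u_*=0$. Put $L:=a\theta/2$. Ekeland's principle [17], applied to $u^\theta$ on $X$, gives a point $y\in X$ that minimizes $u^\theta+L\|\cdot-y\|$ over $X$ and satisfies
$$u(y)^\theta+L\|x-y\|\le u(x)^\theta .$$

Suppose that $u(y)>0$, and let $G$ be the face that contains $y$ in its relative interior. Fermat's rule and the sum and chain rules [13, Sect. 2.3], applied on $\operatorname{aff}G$, give $\lambda\in\partial\psi(F(y))$ with
$$\theta\,u(y)^{\theta-1}\|\Pi_G\nabla F(y)^T\lambda\|\le L .$$
By (7), the left side is at least $a\theta=2L$, a contradiction. Thus $y\in S$ and $\|x-y\|\le u(x)^\theta/L$. $\square$

We now choose one scalarization whose minimizers are all the weakly efficient points. The resulting function $u$ is the merit function studied in [5].

**Theorem 3.2** *Assume (A). Then $(\mathcal P)$ is well-posed, and there are $C,\epsilon_0>0$ such that*
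$$\operatorname{Haus}(\operatorname{WEff}(\epsilon),\operatorname{WEff}(0))\le C\epsilon^{1/\kappa}\qquad\text{for } 0\le\epsilon\le\epsilon_0. \tag{8}$$
*One can take $\kappa=2^{c(l)m}$. If every $f_i$ has degree at most two, one can take $\kappa=(2m)^{c(l)}$.*

*Proof* Define
$$\psi(p):=\sup_{y\in X}\ \min_{1\le i\le l}\,(p_i-f_i(y)). \tag{9}$$
This function is finite by (A). It is also nondecreasing in each variable and Lipschitz with constant $1$.

The set $F(X)$ is a projection of the set $E_X$ in (6). The graph of $\psi$ is defined from $F(X)$ by a formula whose number of variables depends only on $l$. By Lemma A.1 and Proposition 2.1, this graph has degree at most $D(F)^{c(l)}$.

For $u=\psi\circ F$ and $x\in X$, we have
$$0\le u(x)\le f_1(x)-\inf_Xf_1,$$
so $\inf_Xu=0$. Directly from the definitions,
$$\operatorname{WEff}(\epsilon)=\{x\in X:u(x)\le\epsilon\}.$$
Theorem 3.1 now shows that $\operatorname{WEff}(0)\ne\emptyset$ and that (8) holds with $\kappa=D(F)^{c(l)}$.

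Since $\psi$ vanishes on $F(\operatorname{WEff}(0))$, we also have
$$u(x)\le\operatorname{dist}(F(x),F(\operatorname{WEff}(0))).$$
Well-posedness therefore follows from (5). $\square$

In particular, the criterion in Theorem 3.2 of [2] holds without convexity up to degree three.

**Corollary 3.1** *Let $X$ be a nonempty polyhedron, and let each $f_i$ be a polynomial of degree at most three. Then $(\mathcal P(\lambda))$ is well-posed for all $\lambda\in\Lambda$ if and only if each $f_i$ is bounded below on $X$. In that case, $(\mathcal P)$ is well-posed.*

*Proof* Necessity follows by taking the vertices of $\Lambda$. For sufficiency, apply Theorem 3.1 with $\psi(p)=\lambda^Tp$. The last statement is Theorem 3.2. $\square$

The next corollary allows nonconvex feasible regions. It covers complementarity constraints ($x^Ty\le0$ with $x,y\ge0$) and binary variables ($x_j(1-x_j)\le0$ with $0\le x_j\le1$).

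**Corollary 3.2** *Assume (A). Let $g_1,\dots,g_k$ be polynomials of degree at most three that are bounded below on $X$, and suppose that $Y:=\{x\in X:g_j(x)\le0 \text{ for all } j\}$ is nonempty. Then the problem of minimizing $F$ over $Y$ is well-posed. Moreover, for some $\theta>0$,*
$$\operatorname{Haus}(\operatorname{WEff}(\epsilon,F,Y),\operatorname{WEff}(0,F,Y))=O(\epsilon^\theta)\qquad\text{as }\epsilon\downarrow0.$$

*Proof* Define $\psi$ by (9) with $Y$ in place of $X$. Theorem 3.1, used with the map $(F,g_1,\dots,g_k)$, applies to the function
$$x\mapsto\max\{0,\psi(F(x)),g_1(x),\dots,g_k(x)\}$$
on $X$. This function agrees with $\psi\circ F$ on $Y$, has infimum $0$, and has zero set $\operatorname{WEff}(0,F,Y)$. Conclude as in Theorem 3.2. $\square$

The dependence on the dimension in Theorem 3.2 is unavoidable, and so is the difference between degrees two and three.

**Theorem 3.3** *Let $l\ge2$ and $m\ge3$. In each of the following cases, there are a problem satisfying (A) and a constant $a>0$ such that*
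$$\operatorname{Haus}(\operatorname{WEff}(\epsilon),\operatorname{WEff}(0))\ge a\,\epsilon^{1/\kappa}\qquad\text{for all small }\epsilon>0:$$

(a) *the objectives are quadratic and $\kappa=m$;*

(b) *the objectives are cubic and $\kappa=2^{m-1}$.*

The constructions are given in Appendix B. The next example shows that in degree four there need be no convergence at all, even if every $(\mathcal P(\lambda))$ is well-posed.

*Example 3.1* On $X=[-1,1]\times\mathbb R^2$, with variables $(x,y,w)$, let
$$h=(xy-1)^2+x^2w^2,\qquad F=(h-x^2+2x,\ h-x^2-2x).$$
For each $\lambda\in\Lambda$, the function $\lambda^TF-h$ is a strictly concave function of $x$ alone, so its minimizers on $[-1,1]$ are endpoints. Also, $h$ vanishes at $\pm(1,1,0)$. Along any minimizing sequence of $(\mathcal P(\lambda))$ we therefore have $h\to0$ and $|x|\to1$. Such a sequence is bounded, and hence $(\mathcal P(\lambda))$ is well-posed.

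A point with $h>0$ is strictly dominated by $(x',1/x',0)$ for any nonzero $x'\in[-1,1]$ close enough to $x$. A point with $h=0$ is not strictly dominated, because $-x^2+2x$ increases and $-x^2-2x$ decreases on $[-1,1]$. Thus
$$\operatorname{WEff}(0)=\{(x,1/x,0):0<|x|\le1\}.$$
The points $z_n=(1/n,n,1)$ are at distance $1$ from this set. However,
$$F(z_n)=F(1/n,n,0)+n^{-2}\mathbf 1,$$
so $z_n\in\operatorname{WEff}(n^{-2})$. Both well-posedness and Hausdorff convergence fail. Repeating an objective and adding unused variables gives the same conclusion for all $l\ge2$ and $m\ge3$.

*Example 3.2* The other restrictions in Theorem 3.2 cannot be dropped either.

(a) *Lower bounds.* Let $F=(x^2+y^2,x)$ on $\mathbb R^2$. Then $\operatorname{WEff}(0)=\,]-\infty,0]\times\{0\}$, and $F(-n,1)-F(-\sqrt{n^2+1},0)\to0$. The problem is not well-posed.

(b) *Polyhedrality.* Following [2, Example 3.1], minimize $z$ over the closed convex set $\{(x,y,z):x\ge0,\ y\ge1,\ x^2\le yz\}$. The minimizing sequence $(1,n,1/n)$ stays at distance at least $1$ from the solution set.

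(c) *Smallness of $\epsilon$.* The function $xy+(x-1)^2$ on $\mathbb R^2_+$ has the unique minimizer $(1,0)$, but equals $1$ on the whole half-line $x=0$. The left side of (8) is infinite for $\epsilon=1$.

Our last result concerns sensitivity. It shows that degree three matters even for quadratic problems, because $\frac12x^TB_ix+c_i^Tx$ is cubic as a function of $(x,B_i,c_i)$. Thus the Hessians, the linear terms, and the right-hand sides may all vary together, and the solution sets may be unbounded. For the classical stability theory of quadratic programs, see [18].

**Corollary 3.3** *Let $W$ be a polytope, and suppose that $X_w:=\{x:Ax\ge b+Bw\}$ is nonempty for every $w\in W$. Let each component of $F(x,w)$ be a polynomial of total degree at most three. Suppose that, for every $w\in W$, each component of $F_w:=F(\cdot,w)$ is bounded below on $X_w$.*

*Then for every $\bar w\in W$ there are $C,\theta,r_0>0$ such that*
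$$\operatorname{dist}\big(x,\operatorname{WEff}(0,F_{\bar w},X_{\bar w})\big)\le C(\epsilon+\|w-\bar w\|)^\theta \tag{10}$$
*whenever $w\in W$, $\epsilon\ge0$, $\epsilon+\|w-\bar w\|\le r_0$, and $x\in\operatorname{WEff}(\epsilon,F_w,X_w)$.*

*Proof* The set $Z:=\{(x,w):w\in W,\ x\in X_w\}$ is a polyhedron, and $w$ is constant on every half-line in $Z$. A polynomial of degree at most three that is unbounded below on a polyhedron is unbounded below on some half-line in it [19, Sect. 5]. Hence the components of $F$ are bounded below on $Z$.

Let $\psi$ be the function (9) for the problem with parameter $\bar w$. Theorem 3.1 applies on $Z$ to
$$U(x,w):=\max\{0,\ \psi(F(x,w)),\ \|w-\bar w\|^2\}.$$
Its zero set is $\operatorname{WEff}(0,F_{\bar w},X_{\bar w})\times\{\bar w\}$, which is nonempty by Theorem 3.2.

Let $w_n\to\bar w$ in $W$, let $\epsilon_n\to0$, and let $x_n\in\operatorname{WEff}(\epsilon_n,F_{w_n},X_{w_n})$. Put $p_n:=F(x_n,w_n)$. We claim that $U(x_n,w_n)\to0$.

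If not, then along a subsequence we have $\psi(p_n)>2\eta$ for some $\eta>0$, and $p_n\to p\in\,]-\infty,\infty]^l$. Choose an index $N$ in this subsequence with $p_N<p+\eta\mathbf 1$. By (9), some $y\in X_{\bar w}$ satisfies $F(y,\bar w)<p_N-2\eta\mathbf 1$. Hence $F(y,\bar w)+\eta\mathbf 1<p$.

Hoffman's error bound [20] gives $\operatorname{dist}(y,X_{w_n})=O(\|w_n-\bar w\|)$, so there are $y_n\in X_{w_n}$ with $y_n\to y$. Then $F(y_n,w_n)+\epsilon_n\mathbf 1<p_n$ for large $n$ in the subsequence. This contradicts the choice of $x_n$ and proves the claim.

By (5), the supremum of the left side of (10), over all admissible $(x,w,\epsilon)$ with $\epsilon+\|w-\bar w\|\le r$, tends to $0$ as $r\downarrow0$. For small $r$ this supremum is a finite semialgebraic function of $r$. Proposition 2.2(c) gives (10). $\square$

*Example 3.3* The set $W$ cannot be an arbitrary compact set. Minimize $w_1x^2-2w_2xy+y/2$ over $(x,y)\in\mathbb R\times[0,1]$, with $w=(s^2,s)$ and $0\le s\le1$. For $s>0$, the unique minimizer is $(1/s,1)$. For $s=0$, the solution set is $\mathbb R\times\{0\}$. Thus (10) fails.

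## 4 Concluding Remarks

For polynomial objectives that are bounded below on a polyhedron, three is the largest degree that guarantees well-posedness (Theorem 3.2 and Example 3.1). Up to this degree, Hausdorff convergence of the approximate solution sets requires neither convexity nor the convergence of images assumed in Corollary 3.3 of [2]. For a fixed number $l\ge2$ of objectives, Theorems 3.2 and 3.3 show that the worst-case order is polynomial in the dimension for quadratics and exponential for cubics.

We have not determined the exact order, and the constants $C$, $\epsilon_0$, and $c(l)$ are not computed. In particular, we do not know whether the worst-case order for two quadratic objectives is linear in $m$.

## Appendix A

The quadratic case of the following lemma adapts an idea from the work of Barvinok [21] and of Grigoriev and Pasechnik [22]: the critical points of a system of few quadratic equations can be described by few parameters.

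**Lemma A.1** *Under (A), the set $E_G$ in (6) has degree at most $D(F)^{c(l)}$.*

*Proof* Write $v=(p,\lambda,s)\in\mathbb R^{2l+1}$. Then
$$E_G=\{v:\text{some } x\in G \text{ satisfies } q_j(v,x)=0 \text{ for } j=1,\dots,l+1\},$$
where $q_j=f_j(x)-p_j$ for $j\le l$, and $q_{l+1}=\|\Pi_G\nabla F(x)^T\lambda\|^2-s$. These polynomials have degree at most $6$. Proposition 2.1 gives the bound $6^{c_0m}$, which settles the cubic case.

Now let every $f_i$ have degree at most two. Then each $q_j$ has total degree at most $4$ and degree at most $2$ in $x$. Let $Q_j(v)$ be its Hessian in $x$. For each nonempty face $H$ of $G$, parametrize $\operatorname{aff}H$ by $x=a_H+T_H\xi$, where $T_H$ is injective. Put $k:=3l+2$, the number of variables in a pair $(v,\mu)$ with $\mu\in\mathbb R^{l+1}$.

We choose a positive definite matrix $M$ such that
$$\operatorname{corank}\ T_H^T\Big(M+\sum_j\mu_jQ_j(v)\Big)T_H\le k\qquad\text{for all } H,\ v,\ \mu. \tag{11}$$
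To see that this is possible, recall that the symmetric matrices of a given size with corank greater than $k$ form a set that is empty or has codimension $(k+1)(k+2)/2>k$. The linear map $N\mapsto T_H^TNT_H$ between spaces of symmetric matrices is onto, so the preimage of this set also has codimension greater than $k$. The matrices $M$ that violate (11) for $H$ lie in a $k$-parameter polynomial family of translates of that preimage. They therefore form a semialgebraic set of positive codimension. Finitely many such sets cannot cover the positive definite cone.

For a face $H$, consider the equations
$$T_H^T\Big(Mx+\sum_j\mu_j\nabla_xq_j(v,x)\Big)=0,\qquad x=a_H+T_H\xi. \tag{12}$$
They are linear in $\xi$, with coefficients of degree at most $4$ in $(v,\mu)$. By (11), their matrix has a nonsingular square submatrix of size $\max\{\dim H-k,0\}$. Cramer's rule expresses the corresponding coordinates of $\xi$ through $(v,\mu)$ and the at most $k$ remaining coordinates.

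Ranging over all faces and submatrices, we obtain finitely many rational maps $R_\nu(v,\mu,w)$, $w\in\mathbb R^k$, with numerators and denominators of degree $O(m)$. Every solution $x$ of (12) equals $R_\nu(v,\mu,w)$ for some $\nu$ and $w$.

We claim that $v\in E_G$ if and only if there is $r$ with the following property: for every $\eta>0$, there are $\mu,w,\nu$ such that $x=R_\nu(v,\mu,w)$ is defined and
$$x\in G,\qquad \|x\|^2\le r,\qquad \sum_jq_j(v,x)^2\le\eta. \tag{13}$$

Sufficiency follows by compactness. For necessity, let $x_0\in G$ satisfy $q_j(v,x_0)=0$ for all $j$. For each positive integer $n$, let $x_n$ minimize the coercive function
$$\tfrac12x^TMx+n\sum_jq_j(v,x)^2$$
over $G$. Comparison with $x_0$ shows that $\{x_n\}$ is bounded and that $\sum_jq_j(v,x_n)^2\to0$. Moreover, $x_n$ solves (12) with $\mu_j=2nq_j(v,x_n)$, where $H$ is the face containing $x_n$ in its relative interior. This proves the claim.

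The choice of $\nu$ is a finite disjunction, so the only quantified variables are $r,\eta,\mu,w$. Their number depends only on $l$. After multiplication by even powers of the denominators, the conditions (13) have degree $O(m)$. Proposition 2.1 gives the bound $(2m)^{c(l)}$. $\square$

## Appendix B

*Proof of Theorem 3.3* Repeating an objective does not change the sets $\operatorname{WEff}(\epsilon)$, so we may take $l=2$.

**(a)** Put $N=m-2$ and $X=\mathbb R^{N+1}\times[0,1]$, with variables $(x_0,\dots,x_N,s)$. Define
$$b_j(s)=\begin{cases}(1-s)\binom Nj^{1/2},&j\text{ even},\\[2pt] s\binom Nj^{1/2},&j\text{ odd},\end{cases}$$
$$f_1=\sum_{j=0}^Nx_j^2,\qquad f_2=\sum_{j=0}^N\big((1+j)x_j^2-2b_j(s)x_j\big).$$
Both objectives are quadratic and bounded below on $X$.

For $\mu\in[0,1]$, let $L_\mu=(1-\mu)f_1+\mu f_2$. For fixed $s$, this function is convex in $x$ and is minimized at $x_j=\mu b_j(s)/(1+j\mu)$. The minimum value is
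$$-\mu^2\big((1-s)^2A(\mu)+s^2B(\mu)\big),$$
where $A(\mu)$ and $B(\mu)$ are the sums of $\binom Nj/(1+j\mu)$ over even and odd $j$, respectively. By partial fractions,
$$A(\mu)-B(\mu)=\frac{N!\,\mu^N}{\prod_{j=1}^N(1+j\mu)}. \tag{14}$$
Thus $\min_XL_\mu=-\mu^2A(\mu)$, and this value is attained with $s=0$. For $\mu>0$, every minimizer has $s=0$. For $\mu=0$, every minimizer has $x=0$.

Let $(x,s)\in X$ with $x\ne0$ and $s>0$. By the minimax theorem,
$$\inf_{x'}\max_{\mu\in[0,1]}\big(L_\mu(x',0)-L_\mu(x,s)\big)=\max_{\mu\in[0,1]}\big(-\mu^2A(\mu)-L_\mu(x,s)\big)<0 .$$
So $(x,s)$ is strictly dominated, and
$$\operatorname{WEff}(0)\subset\{s=0\}\cup\{x=0\}.$$

For $0<\mu\le1$, let $z_\mu$ minimize $L_\mu$ on $\{s=1\}$. By (14),
$$L_\mu(z_\mu)-\min_XL_\mu\le N!\,\mu^m=:\epsilon,$$
so $z_\mu\in\operatorname{WEff}(\epsilon)$. Its coordinate $x_1$ is $\mu\sqrt N/(1+\mu)\ge\mu/2$. Hence
$$\operatorname{dist}(z_\mu,\operatorname{WEff}(0))\ge\mu/2=\tfrac12(\epsilon/N!)^{1/m}.$$

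**(b)** Put $n=m-1$ and
$$X=\{(x,s)\in[0,\tfrac14]^n\times[0,1]:x_n\le s\},$$
$$h(x,s)=s(1-s)+\sum_{j=2}^n(x_j^2-2x_jx_{j-1}^2),\qquad F=(h+x_1,\ h-x_1).$$
A weakly efficient point must minimize $h$ among the feasible points with the same first coordinate.

Fix $0<\tau\le\frac14$, and let $(x,s)$ minimize $h$ on $X\cap\{x_1=\tau\}$. The point $(x,1)$ is feasible, so $s\in\{0,1\}$ and $(x,1)$ is also a minimizer. With $x_{n+1}:=0$, we have
$$\frac{\partial h}{\partial x_j}=2x_j-2x_{j-1}^2-4x_jx_{j+1}\qquad(2\le j\le n).$$
If $x_{j-1}>0$ and $x_j=0$, this derivative is negative, contrary to the minimality of $(x,1)$. So every $x_j$ is positive. It follows that $s\ge x_n>0$, and hence $s=1$. Therefore
$$\operatorname{WEff}(0)\subset\{s=1\}\cup\{x_1=0\}. \tag{15}$$

Each $x_j$ with $j\ge2$ can be decreased, so $\partial h/\partial x_j\le0$. Since $4x_{j+1}\le1$, this gives $x_j\le2x_{j-1}^2$. By induction, $2x_j\le(2\tau)^{2^{j-1}}$.

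Let $z=(x_1,\dots,x_{n-1},0,0)\in X$. Then
$$h(z)-h(x,1)=2x_nx_{n-1}^2-x_n^2\le x_{n-1}^4\le(2\tau)^{2^n}=:\epsilon .$$
Since $|\partial h/\partial x_1|\le1$ on $X$, every $y\in X$ satisfies $h(y)\ge h(x,1)-|y_1-\tau|$. Consequently,
$$\max_{i=1,2}\,(f_i(y)-f_i(z))=h(y)-h(z)+|y_1-\tau|\ge-\epsilon .$$
Thus $z\in\operatorname{WEff}(\epsilon)$, and (15) gives
$$\operatorname{dist}(z,\operatorname{WEff}(0))\ge\tau=\tfrac12\,\epsilon^{1/2^{m-1}}. \qquad\square$$
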